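\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\par\smallskip}
\newcommand{\stat}[1]{\par\medskip\textbf{#1}}
\begin{document}

\begin{center}
{\LARGE Minimax output tracking based on a sampled extended observer for nonlinear uncertain systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\emph{Abstract:} An extended observer and a controller are designed for $n$th-order systems with known input gain whose total uncertainty varies at a rate of at most $M$. Only the tracking error is measured, once every $\varepsilon$ time units. For noise-free samples, the infimum of the worst-case ultimate tracking error is proved to be $\gamma_{n+1}M\varepsilon^{n+1}$, where $\gamma_m$ is defined by perfect splines. A linear controller, which does not know $M$ and shapes its input between samples, comes arbitrarily close to this value after finitely many samples. No deterministic controller does better, even if it selects its sampling instants on line at the same average rate. The constant satisfies $\gamma_m\sim c_*\sqrt m\,(\ee/\pi)^m$ with an explicit $c_*$. For large $n$, an observer with only $n+1$ states and explicit poles is within a factor $5/4$ of the optimum at the sampling instants.

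\emph{Keywords:} nonlinear uncertain system, extended observer, sampled measurement, minimax tracking error, perfect spline

\head{1. Introduction}

Extended observers estimate the uncertainty of a plant together with its state, so that the controller can cancel it [1--4]. In [1], Wang, Chen and Yuan treated a reference signal with unknown derivatives by an observer with time scale $\varepsilon$. They obtained an estimation error $O(\varepsilon)$ and an ultimate tracking error $O(\sqrt\varepsilon)$ from continuous measurement of the tracking error.

With continuous exact measurement and a known bound $M$, higher-order sliding modes give zero error [5], and the best accuracy of continuous-time differentiation under noise is found in [6]. The question of the best tracking bound in terms of $\varepsilon$ becomes meaningful when $\varepsilon$ also limits the measurement rate. With sampling period $\varepsilon$, the order $\varepsilon^{n+1}$ is known [5]. For $n=1$, Seeber and Andritsch [7] proved that the best error is $M\varepsilon^2$. For $n=2$, with both states sampled and a zero-order hold, Zapf et al.\ [8] placed the best constant at the sampling instants between $7/24$ and $7/8$. The arbitrary-order differentiator of Seeber [9] has the error constants of polynomial interpolation. To our knowledge, the best tracking constant for output feedback has not been determined for any $n\ge2$.

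In this paper that constant is determined for every $n$, under the hypothesis of [1], for noise-free samples and inputs that may vary between samples. The bound $O(\sqrt\varepsilon)$ is replaced by $(\gamma_{n+1}+\eta)M\varepsilon^{n+1}$, with any $\eta>0$, from a fixed time on (Theorem 2). The constant $\gamma_{n+1}$ cannot be lowered by nonlinear control or by self-triggered sampling (Theorem 3). Dead-beat observers and observers with poles in $[0,1)$ have a constant of at least $1$, whereas $\gamma_{n+1}<1$ for $n\ge2$ and $\gamma_{n+1}$ decreases exponentially. Theorem 4 gives its exact asymptotics, and Theorem 5 gives a nearly optimal observer of the same order as that of [1].

The spline interpolation used below is the optimal recovery scheme of Micchelli, Rivlin and Winograd [10] and Gaffney and Powell [11]. The comparison of two opposite disturbances is also standard [7,8].

\head{2. Problem analysis}

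As in [1], the plant is
\begin{equation}
x^{(n)}=f(x,\dot x,\dots,x^{(n-1)},t)+bu,\qquad y=x,\label{plant}
\end{equation}
where $b\ne0$ is known and $f$ is unknown. Put $m=n+1$. For a reference $y_d$, let $e_i=x^{(i-1)}-y_d^{(i-1)}$ for $i\le n$, and $e_m=f-y_d^{(n)}$. Then
\[
\dot e_i=e_{i+1}\quad(i<n),\qquad \dot e_n=e_m+bu .
\]

\stat{Assumption 1:} The solution exists for $t\ge0$, and along it $e_m$ is Lipschitz in $t$ with constant $M$.

\medskip
The Lipschitz bound follows from the condition $|\dot f|+|y_d^{(n+1)}|\le M$ of [1]. Assumption 1 is in force except in Corollary 1. The extended state $e_m$ cannot be made small by control, as a constant $f$ shows, so the tracking errors are $e_1,\dots,e_n$.

Define
\[
v(t)=\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}\,bu(s)\,ds,\qquad w=e_1-v .
\]
Then $w^{(n)}=e_m$ and $|w^{(m)}|\le M$ almost everywhere. Since $v$ is known, a sample of $e_1$ gives a sample of $w$.

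A \emph{sampled controller} is a deterministic rule that reads $e_1$ at instants $0=t_0<t_1<\cdots\to\infty$. From $e_1(t_0),\dots,e_1(t_k)$ it determines $t_{k+1}$, an integrable input on $[t_k,t_{k+1})$, and estimates $\widehat e_i$ on that interval. It has \emph{mean period at least $\varepsilon$} if $\limsup_k t_k/k\ge\varepsilon$ on every trajectory satisfying Assumption 1. The controllers designed here use $t_k=k\varepsilon$. The letter $C$ denotes constants independent of $M$, $\varepsilon$, the plant and the initial state.

\head{3. Design of extended observer}

Let $K\ge m$, and let $K-m$ knots cut $\mathbb R$ into open intervals $I_0,\dots,I_{K-m}$, from left to right. Call $F\in C^{m-2}(\mathbb R)$ \emph{admissible} if, on each $I_l$, $F^{(m-1)}$ is Lipschitz and $(-1)^{m+l}F^{(m)}\ge c$ almost everywhere, for some $c>0$. Such an $F$ is positive near $-\infty$ and has sign $(-1)^K$ near $+\infty$. Values \emph{alternate weakly} if they are alternately $\ge0$ and $\le0$.

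\stat{Lemma 1:} Let $F$ be admissible.

1) $F$ does not alternate weakly at $K+2$ points.

2) If $z_1<\dots<z_K$ and $(-1)^{k-1}F(z_k)\ge0$ for all $k$, then $(-1)^jF^{(j)}\ge0$ on $(-\infty,z_1)$, away from the knots, for $0\le j\le n$.

\emph{Proof:} Suppose that $F^{(m-1)}$ alternates strictly at points $s_1<\dots<s_{K-m+3}$, with $s_i\in I_{l_i}$. The integer $i-l_i$ starts at a value $\le1$ and ends at a value $\ge3$. It increases only by one, and only when $l_{i+1}=l_i$. In that case monotonicity on $I_{l_i}$ gives $(-1)^{m+l_i}F^{(m-1)}(s_i)<0$, which fixes the parity of $i-l_i$. Hence the steps $1\to2$ and $2\to3$ cannot both occur, a contradiction.

For $j\le m-2$, $F^{(j)}$ is locally absolutely continuous and is constant on no interval. So weak alternation of $F^{(j)}$ at $N$ points gives strict alternation of $F^{(j+1)}$ at $N-1$ intermediate points, beginning with the opposite sign. Consequently $F^{(j)}$ cannot alternate at $K-j+2$ points (weakly if $j\le m-2$, strictly if $j=m-1$). This proves 1).

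For 2), append a large point $z_{K+1}$. Then $F^{(j)}$ alternates at $K-j+1$ points of $[z_1,\infty)$, beginning with sign $(-1)^j$. A value of the opposite sign to the left of $z_1$ would give one point too many. $\blacksquare$

\stat{Lemma 2:} For nodes $\mathbf x=(x_1<\dots<x_K)$ there are $K-m$ knots in $(x_1,x_K)$ and a function $P_{\mathbf x}\in C^{m-1}(\mathbb R)$ that vanishes at the nodes and has $P_{\mathbf x}^{(m)}=(-1)^{m+l}$ on $I_l$. Moreover, for $t\le x_1$ and $0\le j\le n$:

1) Any data at the nodes are interpolated by a unique $C^{m-2}$ spline $S$ of degree at most $n$ with these knots. If $S$ interpolates $W$ and $|W^{(m)}|\le1$, then
\[
|W^{(j)}(t)-S^{(j)}(t)|\le(-1)^jP_{\mathbf x}^{(j)}(t).
\]

2) If $\mathbf y=(y_1<\dots<y_K)$ and $y_k\ge x_k$ for all $k$, then $|P_{\mathbf x}^{(j)}(t)|\le|P_{\mathbf y}^{(j)}(t)|$.

\emph{Proof:} By the Hobby--Rice theorem [12], any $K-m$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $K-m$ sign changes. Apply this on $[x_1,x_K]$ to the Peano kernels of the divided differences on $x_k,\dots,x_{k+m}$, $1\le k\le K-m$. Take the resulting function, continued constantly and suitably signed, as $P_{\mathbf x}^{(m)}$, and make $P_{\mathbf x}$ vanish at $x_1,\dots,x_m$. It then vanishes at all nodes. It alternates weakly at $K+1$ points, so by Lemma 1 it has exactly $K-m$ knots.

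Every admissible $F$ that vanishes at the nodes satisfies
\begin{equation}
(-1)^kF>0\quad\text{on }(x_k,x_{k+1}),\qquad 0\le k\le K,\label{sign}
\end{equation}
where $x_0=-\infty$ and $x_{K+1}=\infty$. Indeed, a point violating (\ref{sign}), the nodes and a point far to the left would contradict Lemma 1.

If a spline $S$ vanishes at the nodes, (\ref{sign}) applies to $P_{\mathbf x}-\lambda S$ for all real $\lambda$, so $S=0$. The spline space has dimension $K$, hence interpolation is uniquely solvable. For $|\lambda|<1$, the function $P_{\mathbf x}-\lambda(W-S)$ is admissible and vanishes at the nodes. Lemma 1 and $\lambda\to\pm1$ give 1).

For 2), move the nodes one at a time, starting from the last. It suffices to treat the case where only the $i$th node moves, with $x_i<y_i<x_{i+1}$. For $|\lambda|<1$, $F=P_{\mathbf y}-\lambda P_{\mathbf x}$ is admissible for the knots of $P_{\mathbf y}$. It vanishes at $x_k$ for $k\ne i$, and $(-1)^{i-1}F(x_i)=(-1)^{i-1}P_{\mathbf y}(x_i)>0$ by (\ref{sign}). Apply Lemma 1 with $z_k=x_k$. $\blacksquare$

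\medskip
Let $P_K$ correspond to the nodes $1,\dots,K$, and define
\[
\Gamma_{i,K}(s)=|P_K^{(i-1)}(1-s)|,\qquad s\ge0,\quad 1\le i\le m .
\]
Since $(-1)^jP_K^{(j)}\ge0$ on $(-\infty,1)$ for $j\le m$, this function is continuous and nondecreasing in $s$, and $\Gamma_{i,K}(1)\ge1/(m+1-i)!$. It is nonincreasing in $K$, by Lemma 2 with $W=P_{K+1}$ and $S=0$. Put
\[
\gamma_{m,i}=\lim_{K\to\infty}\Gamma_{i,K}(1)>0,\qquad \gamma_m=\gamma_{m,1}.
\]

The observer is as follows. For $k\ge K-1$, let $S_k$ be the spline of Lemma 2 that interpolates $s\mapsto w(t_{k+1}-\varepsilon s)$ at $s=1,\dots,K$. Let $p_k$ be the polynomial equal to $S_k((t_{k+1}-t)/\varepsilon)$ for $t\ge t_k$. For $k<K-1$, set $p_k=0$. On $[t_k,t_{k+1})$ define
\begin{equation}
\widehat e_i=p_k^{(i-1)}+v^{(i-1)}\quad(i\le n),\qquad \widehat e_m=p_k^{(n)} .\label{obs}
\end{equation}
Between samples these estimates obey
\begin{equation}
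\dot{\widehat e}_i=\widehat e_{i+1}\quad(i<n),\qquad \dot{\widehat e}_n=\widehat e_m+bu,\qquad \dot{\widehat e}_m=0 .\label{flow}
\end{equation}
Interpolation reproduces polynomials of degree $n$, so the integral $v$ may be restarted at the beginning of each window without changing (\ref{obs}). Thus the observer is linear and has finite memory.

\stat{Theorem 1:} Under Assumption 1, for $k\ge K-1$, $t\ge t_k$ and $1\le i\le m$,
\begin{equation}
|w^{(i-1)}(t)-p_k^{(i-1)}(t)|\le\Gamma_{i,K}\Big(\frac{t-t_k}{\varepsilon}\Big)M\varepsilon^{m+1-i}.\label{pred}
\end{equation}
In particular, $|\widehat e_i(t)-e_i(t)|\le\Gamma_{i,K}(1)M\varepsilon^{m+1-i}$ for all $t\ge(K-1)\varepsilon$.

\emph{Proof:} The $m$th derivative of $s\mapsto w(t_{k+1}-\varepsilon s)$ is bounded by $M\varepsilon^m$. Lemma 2 gives (\ref{pred}), and $e_i-\widehat e_i=(w-p_k)^{(i-1)}$ on $[t_k,t_{k+1})$. $\blacksquare$

\head{4. Controller design}

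Choose $\theta\in(0,1)$ and a smooth function $\zeta:[0,1]\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\theta,1]$. Write $\zeta_k(t)=\zeta((t-t_k)/\varepsilon)$ and $\widehat e_i(0^-)=0$. On $[t_k,t_{k+1})$ apply
\begin{equation}
u=b^{-1}\big(q_k^{(n)}-\widehat e_m\big),\qquad
q_k(t)=\zeta_k(t)\Big[\sum_{i=1}^n\widehat e_i(t_k)\frac{(t-t_k)^{i-1}}{(i-1)!}+\big(\widehat e_m(t_k)-\widehat e_m(t_k^-)\big)\frac{(t-t_k)^n}{n!}\Big].\label{ctrl}
\end{equation}

\stat{Theorem 2:} Under Assumption 1, the observer (\ref{obs}) and the controller (\ref{ctrl}) give, for every initial state and all $t\ge K\varepsilon$,
\[
|e_1(t)|\le\Gamma_{1,K}(1+\theta)M\varepsilon^{n+1},\qquad |e_i(t)|\le CM\varepsilon^{n+2-i}\quad(i\le n),\qquad |b\dot u(t)|\le CM .
\]
At the sampling instants $t_k\ge K\varepsilon$, the first constant may be replaced by $\Gamma_{1,K}(1)$. For each $\eta>0$, $K$ and $\theta$ can be chosen, depending only on $n$ and $\eta$, so that
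\[
|e_1(t)|\le(\gamma_{n+1}+\eta)M\varepsilon^{n+1}\qquad(t\ge K\varepsilon).
\]

\emph{Proof:} By (\ref{flow}) and (\ref{ctrl}), $\widehat e_1$ and $q_k$ have the same $n$th derivative and the same initial data at $t_k$. Hence $\widehat e_1=q_k$ on $[t_k,t_{k+1})$, and $\widehat e_i(t_{k+1}^-)=0$ for $i\le n$. The coefficients in (\ref{ctrl}) are therefore the jumps of the estimates at $t_k$, so $q_k=\zeta_k(p_k-p_{k-1})$. Since $e_1=w-p_k+\widehat e_1$,
\begin{equation}
e_1=(1-\zeta_k)(w-p_k)+\zeta_k(w-p_{k-1})\qquad\text{on }[t_k,t_{k+1}).\label{blend}
\end{equation}
This also shows that $v=e_1-w$, and hence $u$, is smooth across the sampling instants.

For $k\ge K$, (\ref{pred}) applies to both terms of (\ref{blend}), and the second term vanishes for $t\ge t_{k-1}+(1+\theta)\varepsilon$. This gives the bounds on $e_1$. Leibniz' rule gives $|e_1^{(j)}|\le CM\varepsilon^{m-j}$ for $j\le m$, and $b\dot u=e_1^{(m)}-\dot e_m$. For the last assertion, take $K$ large and then $\theta$ small. $\blacksquare$

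\medskip
Here $C$ depends on $n$, $K$ and $\zeta$. By linearity of (\ref{blend}) in the samples, measurement errors bounded by $N$ add at most $CN\varepsilon^{1-i}$ to $|e_i|$.

Assumption 1 concerns the closed-loop trajectory. For Lipschitz plants it can be replaced by a condition on the reference alone.

\stat{Corollary 1:} Let $f$ be continuous and globally $L$-Lipschitz in the state for the maximum norm. Let $d(t)=f(y_d,\dots,y_d^{(n-1)},t)-y_d^{(n)}$ be $M$-Lipschitz. There is $C$ such that, if $\varepsilon\le1$ and $CL\varepsilon\le1$, every solution of (\ref{plant}), (\ref{obs}), (\ref{ctrl}) exists for all $t\ge0$ and satisfies
\[
\limsup_{t\to\infty}|e_1|\le\big(\Gamma_{1,K}(1+\theta)+CL\varepsilon\big)M\varepsilon^{n+1},\qquad
\limsup_{t\to\infty}|e_i|\le CM\varepsilon^{n+2-i}\quad(i\le n).
\]

\emph{Proof:} Existence follows period by period from the Lipschitz condition. Put $z=\max_{i\le n}|e_i|$, and let $\bar z(t)$ be its maximum on $[t-(K+1)\varepsilon,t]$. Split $w=w_1+w_2$ with $w_1^{(n)}=d$ and $|w_2^{(n)}|\le Lz$. For $t\ge(K+1)\varepsilon$, the right side of (\ref{blend}) is linear in $w$, uses only this window, and vanishes on polynomials of degree $n$.

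The contribution of $w_1$ is bounded as in Theorem 2. Subtracting from $w_2$ its Taylor polynomial of degree $n-1$ at $t$ shows that it contributes at most $CL\varepsilon^{n+1-i}\bar z(t)$ to $|e_i(t)|$. Thus $z\le CM\varepsilon^2+CL\varepsilon\bar z$. If $CL\varepsilon\le1/2$, then $z$ is bounded and $\limsup z\le2CM\varepsilon^2$. Substitute this into the contribution of $w_2$. $\blacksquare$

\stat{Theorem 3:} For every sampled controller with mean period at least $\varepsilon$, there is an $M$-Lipschitz uncertainty $f=f(t)$ such that, with $y_d=0$ and zero initial state,
\begin{align*}
\limsup_{k\to\infty}|e_i(t_k)|&\ge\gamma_{m,i}M\varepsilon^{m+1-i}\qquad(i\le n),\\
\limsup_{t\to\infty}|\widehat e_i(t)-e_i(t)|&\ge\gamma_{m,i}M\varepsilon^{m+1-i}\qquad(i\le m).
\end{align*}
Consequently, the infimum over these controllers of the worst-case ultimate value of $|e_1|$ is exactly $\gamma_{n+1}M\varepsilon^{n+1}$. As $K\to\infty$, the observer (\ref{obs}) approaches the minimax error for all $n+1$ states simultaneously.

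\emph{Proof:} We construct $w$ in stages and take $f=w^{(n)}$. Suppose that $|w^{(m)}|\le M$, with $w^{(m)}=0$ after a time $T>0$. Let $t_k$ be the instants produced by this $w$, and let $0<\varepsilon'<\varepsilon$. The sequence $t_k-k\varepsilon'$ is unbounded above. So there is $k$ for which
\[
t_k-k\varepsilon'>T+m\varepsilon',\qquad t_k-t_{k-l}\ge l\varepsilon'\quad(1\le l\le k).
\]
Take the sampling instants in $(T,t_k)$ and add $m$ distinct points of $(T-\rho,T]$. Let $\varepsilon'x_1<\varepsilon'x_2<\cdots$ be the distances of these points from $t_k$. The two inequalities give $x_l\ge l$ for all $l$. By part 2) of Lemma 2, the function $\psi(t)=M\varepsilon'^mP_{\mathbf x}((t_k-t)/\varepsilon')$ satisfies
\begin{equation}
\psi^{(i-1)}(t_k)\ge\gamma_{m,i}M\varepsilon'^{\,m+1-i}\qquad(1\le i\le m).\label{psi}
\end{equation}
Rolle's theorem gives $|\psi^{(j)}(T)|\le M\rho^{m-j}$ for $j\le n$. Let $\rho\to0$ and use the Arzel\`a--Ascoli theorem. The limit, again called $\psi$, satisfies (\ref{psi}) and $|\psi^{(m)}|\le M$. It vanishes at the sampling instants in $(T,t_k)$, and its derivatives of orders $0,\dots,n$ vanish at $T$. Extend it by zero before $T$ and by its Taylor polynomial of degree $n$ after $t_k$.

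Both $w+\psi$ and $w-\psi$ have $m$th derivative bounded by $M$. By induction over the samples, both give the same instants $t_0,\dots,t_k$ as $w$, and the same input and estimates on $[0,t_k)$. The two resulting functions $e_i$ differ by $2\psi^{(i-1)}$. Hence, for a given $i$, one choice of sign makes $|e_i(t_k)|$ at least the right side of (\ref{psi}). The same holds for $\sup_{[T,t_k)}|\widehat e_i-e_i|$.

Replace $w$ by the chosen function and repeat with $T=t_k+1$. Start from $w=0$ and $T=1$, let $\varepsilon'\uparrow\varepsilon$, and treat each of the $2n+1$ errors infinitely often. Later stages do not alter the past, so the limiting $w$ has the required properties. The last two assertions follow from Theorems 1 and 2. $\blacksquare$

\medskip
The function $f$ may be taken smooth. At each stage, mollify $\psi$, restore its finitely many prescribed zeros by small bumps, and multiply it by a factor slightly below $1$. The lower bound then also holds under the differentiability hypothesis of [1].

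\head{5. The optimal constant}

Define
\[
\tau(\omega)=\frac1\pi\int_0^\infty\frac{\sinh\pi y}{\cosh\pi y+\cos\omega}\,\frac{dy}{1+y^2}\quad(|\omega|<\pi),\qquad
g_*=\exp\Big(\frac1{2\pi}\int_0^\pi\log\tau'(\omega)\,d\omega\Big).
\]

\stat{Theorem 4:} One has $\gamma_2=1$, $\gamma_3\le23/24$, and $(\ee/\pi)^m\le\gamma_{m+1}\pi/\ee$, $\gamma_{m+1}\le\gamma_m$ for $m\ge2$. As $m\to\infty$,
\[
\gamma_m=(c_*+o(1))\sqrt m\,\Big(\frac{\ee}{\pi}\Big)^m,\qquad c_*=\sqrt{8/\pi}\;g_*\in\Big[\sqrt{6/\pi^3},\sqrt{8/\pi^3}\Big].
\]

The proof uses two lemmas. In this section, implied constants are independent of $m$. Put
\[
r(\vartheta)=\ee^{-\pi\tan(\pi\vartheta/2)},\quad
R(z)=\exp\int_0^1\log(1+r(\vartheta)z)\,d\vartheta,\quad
\beta(s)=\frac{1-\ee^{-s}}s,\quad
G(s)=\frac\pi\ee\,\frac{\beta(s)}{R(\ee^{-s})},
\]
for $|z|\le1$ and $\re s\ge0$. The Taylor coefficients of $\log R$ are $(-1)^{k-1}\mu_k/k$, where
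\[
\mu_k=\frac2\pi\int_0^\infty\frac{\ee^{-k\pi y}}{1+y^2}\,dy=O(1/k).
\]
Hence $R$ and $1/R$ have absolutely summable coefficients, and $R'$ is square integrable on the unit circle.

\stat{Lemma 3:}
1) $|G(\ii\omega)|=\operatorname{dist}(\omega,2\pi\mathbb Z)/|\omega|$. For $|\omega|<\pi$, $G(\ii\omega)=\ee^{-\ii\varphi(\omega)}$ with $\varphi'=\tau$.

2) On $(0,\pi)$, $c\tan(\omega/2)\le\tau'(\omega)\le\pi^{-2}\tan(\omega/2)$ for some $c>0$. Also $\sqrt3/(2\pi)\le g_*\le1/\pi$.

3) If $0<\xi_0<\pi$ and $x_2<\tau(\xi_0)$, then $|G(\kappa+\ii\xi)|\le\ee^{-\kappa x_2}$ for all $|\xi|\ge\xi_0$ and all sufficiently small $\kappa>0$.

\emph{Proof:} 1) On $[-\pi,\pi]$, the function $\log|\beta(\ii\omega)|=\log|2\sin(\omega/2)|-\log|\omega|$ has mean $\log(\ee/\pi)$. Its $k$th cosine coefficient is
\[
-\frac1k+\frac2{\pi k}\int_0^{k\pi}\frac{\sin t}t\,dt=-\frac2{\pi k}\int_{k\pi}^\infty\frac{\sin t}t\,dt=\frac{(-1)^{k-1}\mu_k}k ,
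\]
where the last step uses $1/t=\int_0^\infty\ee^{-ty}dy$. Thus $|G(\ii\omega)|=1$ on $[-\pi,\pi]$. The formula for other $\omega$ follows because $sG(s)$ has period $2\pi\ii$. Next,
\begin{equation}
-\frac{G'(s)}{G(s)}=\Big[\frac1s-\frac12\coth\frac s2\Big]+\frac12\int_0^1\frac{1-r(\vartheta)\ee^{-s}}{1+r(\vartheta)\ee^{-s}}\,d\vartheta .\label{logder}
\end{equation}
The bracket is analytic for $|s|<2\pi$ and is imaginary on the imaginary axis. Taking real parts at $s=\ii\omega$ gives $\varphi'=\tau$.

2) Let $Y_\omega\ge0$ be a random variable with $\Pr(Y_\omega>y)=(1+\cos\omega)/(\cosh\pi y+\cos\omega)$. Differentiation gives
\[
\tau'(\omega)=\pi^{-2}\tan(\omega/2)\,\mathbb E\,(1+Y_\omega^2)^{-1}.
\]
The expectation lies between $(1+\mathbb EY_\omega^2)^{-1}$ and $1$, and $\mathbb EY_\omega^2$ is bounded. Averaging over $\omega\in(0,\pi)$, the mean of $\Pr(Y_\omega>y)$ is $2/(\ee^{\pi y}+1)$, so the mean of $\mathbb EY_\omega^2$ is $1/3$. The mean of $\log\tan(\omega/2)$ is zero. Jensen's inequality now gives the bounds on $g_*$.

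3) For $s=\kappa+\ii\xi$ with $\xi_0\le|\xi|\le\pi$, the bracket in (\ref{logder}) has real part $O(\kappa)$. The real part of the integral is nondecreasing in $|\xi|$. Hence $-\partial_\kappa\log|G|\ge\tau(\xi_0)-o(1)$ uniformly as $\kappa\to0$, and we integrate in $\kappa$. For $|\xi|>\pi$, let $\xi'\in[-\pi,\pi]$ be congruent to $\xi$ modulo $2\pi$. Then $|G(\kappa+\ii\xi)|=|G(\kappa+\ii\xi')|\,|\kappa+\ii\xi'|/|\kappa+\ii\xi|$. If $|\xi'|\ge\xi_0$, the previous case applies. Otherwise this is at most $\xi_0/\pi+o(1)$. $\blacksquare$

\medskip
Thus $\tau$ maps $(0,\pi)$ diffeomorphically onto $X=(\tau(0),\infty)$. For $x\in X$ put $\omega_x=\tau^{-1}(x)$ and $\Theta(x)=x\omega_x-\varphi(\omega_x)$, so that $\Theta'(x)=\omega_x$. Define
\[
\mathcal I_mh(x)=\sqrt{\frac m{2\pi}}\int_0^\pi h(\omega)\ee^{\ii m(x\omega-\varphi(\omega))}d\omega,\qquad
\mathcal J_mh(x)=\frac{h(\omega_x)}{\sqrt{\tau'(\omega_x)}}\,\ee^{\ii(m\Theta(x)-\pi/4)},
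\]
with $\mathcal J_mh=0$ outside $X$. For a power series $D$ with real, absolutely summable coefficients, let $\Psi_{m,D}\in L^1(0,\infty)$ be the function with Laplace transform $D(\ee^{-s})G(s)^m$, extended by zero to $t<0$.

\stat{Lemma 4:}
1) If $h$ is smooth on $[0,\pi]$ and $h(0)=0$, then $\mathcal I_mh-\mathcal J_mh\to0$ uniformly on $\mathbb R$.

2) Let $D_m$ be such power series. Suppose that on the unit circle they are uniformly bounded, $\|D_m'\|_2=O(m)$, and $D_m(\ee^{-\ii\omega})\to h(\omega)$ almost everywhere. Then
\[
m^{-1/2}\|\Psi_{m,D_m}\|_1\to\sqrt{\frac8\pi}\;\frac1\pi\int_0^\pi|h|\sqrt{\tau'}\,d\omega .
\]

\emph{Proof:} 1) For $h\in C_c^\infty(0,\pi)$, this is the stationary phase formula, together with one integration by parts for $x$ away from $\tau(\operatorname{supp}h)$. In general, split off smooth pieces of $h$ supported within $\delta$ of the endpoints. Van der Corput's lemma [13, Ch.~VIII] bounds the contribution of an interval to $\mathcal I_mh$ by $C(\inf\tau')^{-1/2}(\sup|h|+\int|h'|)$. This is $O(\sqrt\delta)$ on $[\pi-\delta,\pi]$. It is $O(\sqrt a)$ on $[a,2a]\subset(0,\delta]$, and dyadic summation gives $O(\sqrt\delta)$. The end pieces also contribute $O(\sqrt\delta)$ to $\mathcal J_mh$. Let $\delta\to0$.

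2) Both $\mathcal I_m$ and $\mathcal J_m$ are isometries from $L^2(0,\pi)$ into $L^2(\mathbb R)$. For $h\in C_c^\infty(0,\pi)$, part 1) gives $\langle\mathcal I_mh,\mathcal J_mh\rangle\to\|h\|_2^2$. Hence $\|\mathcal I_mh-\mathcal J_mh\|_2\to0$, and by density this holds for every $h\in L^2$.

Put $U_m(x)=\sqrt m\,\Psi_{m,D_m}(mx)$. By Lemma 3, the frequencies $|\omega|>\pi$ of $\Psi_{m,D_m}$ contribute $o(1)$ to its $L^2$ norm. Fourier inversion therefore gives
\[
\big\|U_m-\sqrt{2/\pi}\,\re\mathcal J_mh\big\|_2\to0 .
\]
We have $|G(\ii\omega)|\le\min(1,\pi/|\omega|)$ and $|G'(\ii\omega)|\le C(1+|R'(\ee^{-\ii\omega})|)$. So the derivative of $D_m(\ee^{-\ii\omega})G(\ii\omega)^m$ has $L^2(\mathbb R)$ norm $O(m)$, that is, $\|xU_m\|_2=O(1)$. By the Cauchy--Schwarz inequality, $\int_{|x|>a}|U_m|=O(a^{-1/2})$ uniformly in $m$. Consequently
\[
m^{-1/2}\|\Psi_{m,D_m}\|_1=\|U_m\|_1=\sqrt{2/\pi}\,\|\re\mathcal J_mh\|_1+o(1).
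\]
Expand $|\cos|$ in its Fourier series and apply the Riemann--Lebesgue lemma in the variable $\Theta$. This gives $\|\re\mathcal J_mh\|_1\to\frac2\pi\int_0^\pi|h|\sqrt{\tau'}\,d\omega$. $\blacksquare$

\medskip
\emph{Proof of Theorem 4:} \emph{Step 1: duality.} Let $B_m$ be the cardinal B-spline on $[0,m]$, with Laplace transform $\beta^m$. The $m$th forward difference of $W$ at $l$ equals $\int B_m(t-l)W^{(m)}(t)\,dt$. By Lemma 2, $P_K(0)$ is the maximum of $W(0)$ over all $W$ that vanish at $1,\dots,K$ and have $|W^{(m)}|\le1$. Equivalently, it is the maximum of $\int B_m\sigma$ over all $|\sigma|\le1$ orthogonal to $B_m(\cdot-l)$ for $1\le l\le K-m$. The Hahn--Banach theorem and $K\to\infty$ give
\begin{equation}
\gamma_m=\inf_{a\in\ell^1,\ a_0=1}\Big\|\sum_{l\ge0}a_lB_m(\cdot-l)\Big\|_1=\Big(\frac\ee\pi\Big)^m\inf_{D(0)=1}\|\Psi_{m,D}\|_1 ,\label{dual}
\end{equation}
where $D=R^m\sum a_lz^l$.

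Since $B_{m+1}=B_m*B_1$, we get $\gamma_{m+1}\le\gamma_m$. By Lemma 3 and the maximum principle,
\begin{equation}
|D(z)|\le\|\Psi_{m,D}\|_1\qquad(|z|\le1),\label{maxp}
\end{equation}
so $\gamma_m\ge(\ee/\pi)^m$ for every $m\ge2$. For $m=2$, $P_2(0)=1$. The function $(1-t)(2-t)/2$, continued beyond $t=2$ by $W(t+1)=-W(t)$, shows that $P_K(0)\ge1$. Hence $\gamma_2=1$. The bound $\gamma_3\le23/24$ is computed in Section 7.

\emph{Step 2: upper bound.} Szeg\H o's theorem [14] states that the infimum of the mean of $|Q|^2V$ on the circle, over polynomials with $Q(0)=1$, is the geometric mean of the integrable weight $V$. Real polynomials suffice when $V$ is even. Take $V=\sqrt{\tau'(|\omega|)}$, whose geometric mean is $g_*$, and apply Lemma 4 with $D_m=Q^2$. This gives $\limsup m^{-1/2}(\pi/\ee)^m\gamma_m\le c_*$.

\emph{Step 3: a test function.} Fix $\eta\in(0,1)$. Truncate $\tau'(\omega)/|1-\ee^{\ii\omega}|^2$ at a large level and approximate it uniformly from below by a positive cosine polynomial. The Fej\'er--Riesz factorization then yields a real polynomial $E=(1-z)E_1$, with $E_1$ free of zeros in the closed disc, such that
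\[
|E(\ee^{\ii\omega})|^2\le\tau'(\omega)\quad(0<\omega<\pi),\qquad E(0)\ge(1-\eta)g_* .
\]
Put $h(\omega)=E(\ee^{\ii\omega})$ and $\Phi_m(t)=\re\mathcal I_mh(t/m)$. For every $\Psi=\Psi_{m,D}$ with $D(0)=1$,
\begin{equation}
\int\Psi\Phi_m\,dt=\sqrt{\frac m{2\pi}}\,\re\int_0^\pi E(\ee^{\ii\omega})D(\ee^{\ii\omega})\,d\omega=\sqrt{\frac{\pi m}2}\,E(0).\label{pair}
\end{equation}
By Lemma 4, $\Phi_m(mx)=q(x)\cos(m\Theta(x)+\alpha(x))+o(1)$ uniformly. Here $q$ and $\alpha$ are smooth on $X$, $0\le q\le1$, and $q$ tends to zero at both ends of $X$ and vanishes outside $X$. Choose $\tilde q\in C_c^\infty(X)$ with $0\le\tilde q\le1$ and $|q-\tilde q|\le\eta$.

Let $\sum_{j=1}^Jc_j\cos jy$ be a Fej\'er mean of $\operatorname{sign}\cos y$ with $(1-\eta)4/\pi\le c_1\le4/\pi$. It is bounded by $1$, so
\begin{equation}
\Big|c_1\Phi_m(mx)+\sum_{j=2}^Jc_j\,\tilde q(x)\cos j(m\Theta(x)+\alpha(x))\Big|\le1+2\eta+o(1).\label{square}
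\end{equation}
Step 4 shows that each added harmonic contributes $o(1)\|\Psi\|_1$ when integrated against $\Psi$, uniformly in $D$. Then (\ref{pair}) and (\ref{square}) give
\[
(1+2\eta+o(1))\|\Psi\|_1\ge(1-\eta)^2\sqrt{8m/\pi}\;g_* .
\]
Letting $m\to\infty$ and then $\eta\to0$ proves the lower bound.

\emph{Step 4: the harmonics.} Let $j\ge2$, $a\in C_c^\infty(X)$ and $\sigma(t)=a(t/m)\ee^{\ii jm\Theta(t/m)}$. We show that $|\int\Psi\sigma|=o(1)\|\Psi\|_1$. By a partition of unity, assume that $\operatorname{supp}a\subset[x_0,x_1]\subset X$ with $\omega_{x_1}<j\omega_{x_0}$. Choose
\[
\omega_{x_1}<\xi_0<\min(\pi,j\omega_{x_0}),\qquad x_1<x_2<\tau(\xi_0),\qquad \Lambda=\frac2{x_2-x_1},\qquad \kappa=\frac{\Lambda\log m}m .
\]
Let $\widetilde\Psi$ be the Laplace transform of $\Psi$. Parseval's formula gives
\[
\int\Psi\sigma\,dt=\frac1{2\pi}\int\widetilde\Psi(\kappa+\ii\xi)\Sigma(\xi)\,d\xi,\qquad
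\Sigma(\xi)=m\int a(x)m^{\Lambda x}\ee^{\ii m(j\Theta(x)+\xi x)}dx .
\]
If $|\xi|\le\xi_0$ or $|\xi|\ge2j\pi$, then $|j\omega_x+\xi|\ge c(1+|\xi|)$ on the support of $a$. Integrating by parts $N$ times gives
\[
|\Sigma(\xi)|\le C_Nm^{1+\Lambda x_1}\Big(\frac{\log m}{m(1+|\xi|)}\Big)^N .
\]
Since $|\widetilde\Psi|\le\|\Psi\|_1$, this range contributes $o(1)\|\Psi\|_1$ when $N$ is large. On the remaining bounded range, $|\Sigma|\le Cm^{1+\Lambda x_1}$, while (\ref{maxp}) and Lemma 3 give $|\widetilde\Psi(\kappa+\ii\xi)|\le m^{-\Lambda x_2}\|\Psi\|_1$. This range contributes $O(1/m)\|\Psi\|_1$. $\blacksquare$

\head{6. An extended observer of order $n+1$}

The stored samples can be replaced by constant gains. Put
\[
r_j=\exp\Big(-\pi\tan\frac{j\pi}{2m}\Big)\quad(1\le j\le n),\qquad \chi(z)=\prod_{j=1}^n(1+r_jz).
\]
This choice follows the limiting distribution of the zeros of the Euler--Frobenius polynomials, which goes back to Sobolev [15]. Let $H$ be the polynomial of degree $n$ with $\sum_{l\ge0}H(l)z^l=\chi(z)/(1-z)^m$, and put $h_i=H^{(i-1)}(0)$. The observer is (\ref{flow}), started from $\widehat e_i(0^-)=0$, with the corrections
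\begin{equation}
\widehat e_i(t_k)=\widehat e_i(t_k^-)-\frac{h_i}{\varepsilon^{i-1}}\big(\widehat e_1(t_k^-)-e_1(t_k)\big),\qquad1\le i\le m .\label{jump}
\end{equation}
Per unit time, these gains scale as $h_i/\varepsilon^i$, like those of [1]. The poles are $0,-r_1,\dots,-r_n$.

\stat{Theorem 5:} Let $1/\chi(z)=\sum a_lz^l$ and $\bar\gamma_m=\|\sum a_lB_m(\cdot-l)\|_1$. Under Assumption 1, the loop (\ref{flow}), (\ref{jump}), (\ref{ctrl}) satisfies
\[
\limsup_{k\to\infty}|e_1(t_k)|\le\bar\gamma_mM\varepsilon^{n+1},\qquad
\limsup_{t\to\infty}|e_i(t)|\le CM\varepsilon^{n+2-i}\quad(i\le n).
\]
Moreover, $\lim_{m\to\infty}\bar\gamma_m/\gamma_m<5/4$.

\emph{Proof:} The estimates have the form (\ref{obs}) with $p_{-1}=0$ and
\[
p_k(t)=p_{k-1}(t)+\nu_kH((t-t_k)/\varepsilon),\qquad \nu_k=w(t_k)-p_{k-1}(t_k).
\]
So (\ref{blend}) holds, and $e_1(t_k)=\nu_k$. Since $H(0)=1$, we have $w(t_k)=p_k(t_k)=\sum_{l\le k}\nu_lH(k-l)$. Taking generating functions gives
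\[
\nu_k=\sum_{l=0}^{k-m}a_l\nabla^mw(t_{k-l})+o(1),\qquad
\nabla^mw(t_k)=\varepsilon^m\int B_m(s)w^{(m)}(t_k-\varepsilon s)\,ds,
\]
where $\nabla$ is the backward difference. This proves the first bound.

For $0\le j\le n$, $(w-p_k)(t_{k+j})=\sum_{l=1}^j\nu_{k+l}H(j-l)$. Together with $|(w-p_k)^{(m)}|\le M$, polynomial interpolation shows that $(w-p_k)^{(j)}$ is ultimately $O(M\varepsilon^{m-j})$ on $[t_k,t_{k+2}]$. The second bound follows from (\ref{blend}).

Finally, $\bar\gamma_m=(\ee/\pi)^m\|\Psi_{m,D_m}\|_1$ with $D_m=R^m/\chi$. For $z=\ee^{-\ii\omega}\ne-1$, put $\ell(\vartheta)=\log(1+r(\vartheta)z)$, with $r(1)=0$. Then
\[
\log D_m(z)=m\int_0^1\ell(\vartheta)\,d\vartheta-\sum_{j=1}^m\ell(j/m)\to\tfrac12\log(1+z),
\]
because $\ell\in C^1[0,1]$. Also, $\log|D_m|$ is at most the total decrease of $\re\ell$. This decrease is $\log|1+z|$ if $\cos\omega\ge0$, and $-\log|\sin(\omega/2)|$ otherwise. Hence $|D_m|\le2$.

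Next, $D_m'/D_m=mR'/R-\sum_jr_j/(1+r_jz)$. The sum has normalized $L^2$ norm at most
\[
\sum_j\frac{r_j}{\sqrt{1-r_j^2}}\le m\int_0^1\frac{r(\vartheta)}{\sqrt{1-r(\vartheta)^2}}\,d\vartheta=O(m).
\]
So Lemma 4 applies with $|h|^2=2\cos(\omega/2)$. By Lemma 3 and Theorem 4,
\[
\lim_{m\to\infty}\frac{\bar\gamma_m}{\gamma_m}=\frac1{\pi g_*}\int_0^\pi|h|\sqrt{\tau'}\,d\omega\le\frac2{\sqrt3}\cdot\frac1\pi\int_0^\pi\sqrt{2\sin(\omega/2)}\,d\omega=1.245\ldots<\frac54.\qquad\blacksquare
\]

For comparison, place the poles of (\ref{jump}) at $\lambda_1,\dots,\lambda_m\in[0,1)$, as in the usual discrete-time tuning [16]. The constant rate $\dot e_m=M$ then gives $e_1(t_k)\to M\varepsilon^m/\prod_j(1-\lambda_j)\ge M\varepsilon^m$. The negative poles improve on every such tuning by a factor exponential in $n$.

\head{7. Design example}

Let $n=2$ and $K=4$. The single knot is $5/2$, and
\[
P_4(s)=\tfrac16|s-\tfrac52|^3-\tfrac{13}{48}(s-\tfrac52)^2+\tfrac3{64}.
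\]
Thus $\gamma_3\le P_4(0)=23/24$. The polynomial $p_k$ is the parabola with values $w(t_k)$, $w(t_{k-1})$ and $w(t_{k-2})+\frac16\nabla^3w(t_k)$ at $t_k$, $t_{k-1}$ and $t_{k-2}$. At the sampling instants, Theorem 1 bounds the errors in $e_2$ and $e_3$ by $\frac5{16}M\varepsilon^2$ and $\frac{23}{24}M\varepsilon$. The corresponding constants in [9] are $\frac13$ and $1$. The three-state observer (\ref{jump}) has $h_1=1$, $h_2\approx1.583$ and $h_3\approx1.168$.

The controller (\ref{ctrl}) also applies when $e_2$ is sampled, as in [8]. Let $p_k$ be the parabola that matches $w$ and $\dot w$ at $t_k$ and has
\[
\ddot p_k=\frac{3\dot w(t_k)+\dot w(t_{k-1})}\varepsilon-\frac{4(w(t_k)-w(t_{k-1}))}{\varepsilon^2}.
\]
Integration by parts gives
\[
|\ddot w(t_k)-\ddot p_k|=\varepsilon\Big|\int_0^1s(2s-1)\,w^{(3)}(t_{k-1}+\varepsilon s)\,ds\Big|\le\frac{M\varepsilon}4 .
\]
By Taylor's formula and (\ref{blend}), $|e_1(t_k)|\le(\frac18+\frac16)M\varepsilon^3=\frac7{24}M\varepsilon^3$ for $k\ge2$. An input shaped between samples therefore reaches the value $7/24$, which [8] proves to be a lower bound for held inputs.

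\head{8. Conclusion}

For the plant class of [1] with noise-free sampled error measurement, the minimax tracking error is $\gamma_{n+1}M\varepsilon^{n+1}$. Periodic sampling and a linear extended observer suffice to approach it, and $\gamma_m\sim c_*\sqrt m(\ee/\pi)^m$. The exact constants under a zero-order hold, or with measurement noise, are not determined here and are left for future work.

\head{References}
{\small
\noindent[1] X. Wang, Z. Chen, Z. Yuan, Output tracking based on extended observer for nonlinear uncertain systems, \emph{Control and Decision} 19(10) (2004), 1113--1116; arXiv:2302.05079.

\noindent[2] J. Han, From PID to active disturbance rejection control, \emph{IEEE Trans. Ind. Electron.} 56 (2009), 900--906.

\noindent[3] L. B. Freidovich, H. K. Khalil, Performance recovery of feedback-linearization-based designs, \emph{IEEE Trans. Automat. Control} 53 (2008), 2324--2334.

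\noindent[4] B.-Z. Guo, Z.-L. Zhao, On the convergence of an extended state observer for nonlinear systems with uncertainty, \emph{Systems Control Lett.} 60 (2011), 420--430.

\noindent[5] A. Levant, Higher-order sliding modes, differentiation and output-feedback control, \emph{Int. J. Control} 76 (2003), 924--941.

\noindent[6] R. Seeber, H. Haimovich, Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564.

\noindent[7] R. Seeber, B. Andritsch, Proper implicit discretization of the super-twisting controller---without and with actuator saturation, \emph{Automatica} 173 (2025), 112027.

\noindent[8] M. Zapf, B. Andritsch, L. Fridman, M. Horn, Implicit discretization of PID-like sliding-mode control with third-order output accuracy, arXiv:2611.17863.

\noindent[9] R. Seeber, Proper implicit discretization of arbitrary-order robust exact differentiators, arXiv:2404.02770.

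\noindent[10] C. A. Micchelli, T. J. Rivlin, S. Winograd, The optimal recovery of smooth functions, \emph{Numer. Math.} 26 (1976), 191--200.

\noindent[11] P. W. Gaffney, M. J. D. Powell, Optimal interpolation, in \emph{Numerical Analysis}, Lecture Notes in Math. 506, Springer, 1976, 90--99.

\noindent[12] C. R. Hobby, J. R. Rice, A moment problem in $L_1$ approximation, \emph{Proc. Amer. Math. Soc.} 16 (1965), 665--670.

\noindent[13] E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.

\noindent[14] U. Grenander, G. Szeg\H o, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.

\noindent[15] S. L. Sobolev, On the roots of Euler polynomials, \emph{Soviet Math. Dokl.} 18 (1977), 935--938.

\noindent[16] R. Miklosovic, A. Radke, Z. Gao, Discrete implementation and generalization of the extended state observer, \emph{Proc. American Control Conference}, 2006, 2209--2214.
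}

\end{document}
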